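\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\td}{\operatorname{td}}

\title{\LARGE \bf Model-Free Decentralized Control Barrier Functions for Signal Temporal Logic Tasks: Treedepth Sets the Resolution of Memoryless Margin Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
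\maketitle

\begin{abstract}
We consider coupled multi-agent systems under finite-horizon signal temporal logic tasks that are encoded by time-varying barrier functions. Decentralized laws for such tasks typically evaluate a model at the states of the collaborating agents. We derive a memoryless law in which each agent only measures its margin, the smallest barrier function that it takes part in. Tasks may overlap, inputs are bounded, and the dynamics are unknown. We assume that the barrier conditions are jointly and robustly feasible with an input tolerance $\delta$, and that bounds on the constants in this assumption are known. The law admits measurement errors of order $\delta^D$, where $D$ is the treedepth of the task graph weighted by the input dimensions. For every fixed task graph, this order is worst-case optimal as $\delta\to0$ among memoryless time-invariant laws that use these margins. If each agent also has a sufficiently fine timer, one exact alarm bit per agent is enough.
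\end{abstract}

\section{Introduction}
\label{sec:intro}

Signal temporal logic (STL) \cite{maler} expresses requirements with deadlines, and its robust semantics \cite{donze} quantify how well they are met. Time-varying control barrier functions turn such requirements into invariance problems \cite{ld-single}. For multi-agent systems, Lindemann and Dimarogonas \cite[Thm.~2]{ld}, see also \cite{ld-journal}, split one barrier condition per task among the agents. They assume disjoint and fully connected groups and input matrices of full row rank. Each agent needs its own model and the state of its whole group. Overlapping tasks with acyclic dependencies are treated in \cite{liu} and \cite{marchesini}; \cite{zaccherini} estimates the states of distant agents; \cite{li} negotiates the split of coupled barrier conditions under input bounds when the centralized program is strictly feasible. These methods work with states or state estimates. For a single system, \cite{lanza} avoids a model when the input gain is positive definite, \cite{berger} admits a definite gain of unknown sign, and \cite{verginis} learns the gain from states and their derivatives.

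We strengthen \cite[Thm.~2]{ld} by removing the model, the state measurements, the disjointness of the groups, and the rank condition. In their place we assume joint feasibility of the barrier conditions (Definition~\ref{def:valid}), with known constants. Feasibility holds in the setting of \cite{ld} under mild additional regularity (Corollary~\ref{cor}). There are three results.
\begin{itemize}
\item A memoryless law driven by one scalar margin per agent enforces the tasks despite errors of order $\delta^D$. Here $\delta$ is the input tolerance and $D$ is the weighted treedepth of the task graph (Theorem~\ref{thm:upper}).
\item For every task graph, no memoryless time-invariant law driven by these margins has a better worst-case exponent (Theorem~\ref{thm:lower}).
\item With a timer, whose time constant is doubly exponentially small in $D$, each margin can be replaced by one exact bit (Theorem~\ref{thm:bit}).
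\end{itemize}
The second result shows that the first captures an intrinsic property of the network. If the task graph is a tree and the other constants are fixed, then $M$ agents need sensors with only $O(\log M)$ bits. Unlike the law in \cite{ld}, our laws do not minimize the input norm.

Several ingredients are classical. Searching for an unknown control direction goes back to \cite{nussbaum,martensson}. Making the input a periodic function of a measured scalar is the device of \cite{drakunov}, and geometrically growing trials are standard in search \cite{baeza}. One bit per variable drives the randomized solver for static constraints in \cite{duffy}. Treedepth governs pseudo-tree backtracking \cite{freuder} and the size of certain monotone formulas \cite{komarath}, and our adversary is modeled on recontamination in graph searching \cite{kirousis}. To our knowledge, the network guarantees above and the matching lower bound are new.

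Sec.~\ref{sec:prelim} formulates the problem, and Sec.~\ref{sec:control} contains the results and their proofs. An example follows in Sec.~\ref{sec:example}, and Sec.~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

Partial derivatives with respect to $\bx$ are row vectors. The cardinality of a finite set $I$ is $|I|$.

\subsection{Treedepth}
Let $\mathcal G$ be a graph on $\cV:=\{1,\dots,M\}$ with integer weights $m_i\ge1$. An \emph{elimination forest} is a rooted forest on $\cV$ in which any two neighbors in $\mathcal G$ are ancestor and descendant. The \emph{depth} $d_i$ of $i$ is the total weight on the path from its root to $i$, both ends included. The \emph{treedepth} is the minimum of $\max_id_i$ over all elimination forests; see \cite{nesetril} for unit weights.

For $S\subseteq\cV$, let $\td(S)$ be the treedepth of the induced subgraph, with $\td(\emptyset):=0$. It equals the largest treedepth of a connected component. Placing $i\in S$ above an elimination forest of $S\setminus\{i\}$ shows that
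\begin{align}\label{eq:td}
\td(S\setminus\{i\})\ge\td(S)-m_i .
\end{align}
If $\mathcal G$ is a tree, then repeatedly removing a vertex that leaves components of at most half the size gives $\td(\cV)\le(1+\log_2M)\max_im_i$.

\subsection{Signal Temporal Logic (STL)}
A predicate $\mu$ holds at $\bx$ if $h(\bx)\ge0$, where $h$ is continuously differentiable. The fragment of \cite{ld} is
\begin{align*}
\psi&::=\top\mid\mu\mid\neg\mu\mid\psi'\wedge\psi'',\\
\phi&::=G_{[a,b]}\psi\mid F_{[a,b]}\psi\mid\psi'\,U_{[a,b]}\,\psi''\mid\phi'\wedge\phi''.
\end{align*}
The robust semantics $\rho^\phi(\bx,t)$ \cite{donze} assign $h(\bx(t))$ to $\mu$ and $-h(\bx(t))$ to $\neg\mu$. Conjunctions and $G$ are evaluated by minima, $F$ by a maximum, and $U$ by a maximum of minima. A signal satisfies $\phi$ if $\rho^\phi(\bx,0)>0$.

Functions $\fb_1,\dots,\fb_p$ \emph{encode $\phi$ with robustness $r>0$} if $\fb_l(\bx(t),t)\ge0$ for all $l$ and $t\in[0,T]$ implies $\rho^\phi(\bx,0)\ge r$. Following \cite{ld-single,ld}, one may take $\fb_l:=h_l-\gamma_l(t)$ for each occurrence of a predicate, with $-h_l$ for a negated one. The function $\gamma_l$ must be at least $r$
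\begin{itemize}
\item on $[a,b]$ for $G$,
\item at a chosen $t'\in[a,b]$ for $F$ and the right side of $U$,
\item on $[0,t']$ for the left side of $U$.
\end{itemize}
Afterwards $\fb_l$ may be dropped. Several functions may also be merged by the smooth minimum of \cite{ld}. We take the encoding as given.

\subsection{Coupled Multi-Agent Systems}
Agent $i\in\cV$ has the state $\bx_i\in\mathbb R^{n_i}$ and the unknown dynamics
\begin{align}\label{eq:sys}
\dot\bx_i=F_i(\bx,\bu_i,\bw,t),\qquad\bu_i\in\cU_i:=[-1,1]^{m_i}.
\end{align}
Here $\bx$ stacks all states, and $\cU:=\prod_i\cU_i$. The disturbance $\bw$ is any measurable signal with values in a compact set $\cW$, so it may depend on states and inputs. Input scalings and saturations are part of $F_i$. A \emph{trajectory} is an absolutely continuous function that satisfies \eqref{eq:sys} almost everywhere for measurable $\bu$ and $\bw$.

The horizon $[0,T]$ is divided by switching times into finitely many closed \emph{pieces}. On each piece, $F_i$ is continuous, and $\fb_l$ is either continuously differentiable or dropped, in which case $\fb_l:=+\infty$. At a switching time, the new $\fb_l$ is pointwise at least the old one. Statements about a piece refer to the functions of that piece, also at its endpoints.

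The function $\fb_l$ depends on the agents in a nonempty set $\cV_l$. These sets cover $\cV$ and may overlap. Two agents are neighbors in the \emph{task graph} $\mathcal G$ if they belong to a common $\cV_l$. We weight agent $i$ by its input dimension $m_i$ and set $D:=\td(\cV)$. Let $L_i:=\{l\mid i\in\cV_l\}$, $\fb:=\min_l\fb_l$, $\fC:=\{(\bx,t)\mid\fb(\bx,t)\ge0\}$, and
\begin{align*}
\cL\fb_l(\bx,\bu,\bw,t):=\frac{\partial\fb_l}{\partial t}+\sum_{i\in\cV_l}\frac{\partial\fb_l}{\partial\bx_i}F_i(\bx,\bu_i,\bw,t).
\end{align*}
Note that $\cL\fb_l$ only involves the inputs of the agents in $\cV_l$.

\subsection{Problem Formulation}

\begin{definition}[Valid Family]\label{def:valid}
Let $\delta\in(0,1)$, $\epsilon>0$, and $J\in\mathbb N$. The family $\fb_1,\dots,\fb_p$ is \emph{$(\delta,\epsilon,J)$-valid} if there are constants $0<\chi\le V$ and times $0=t_0<\dots<t_J=T$, which include the switching times, such that the following hold.
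\begin{enumerate}
\item For $(\bx,t)\in\fC$, $\bu\in\cU$, and $\bw\in\cW$, the $F_i$ are bounded and $|\cL\fb_l|\le V$ for each $\fb_l$ that is not dropped.
\item For each $j$ and $(\bx',t_{j-1})\in\fC$, there is $\bu^*\in\cU$ with the following property. Let $(\bx,t)$ with $t\le t_j$ be reachable from $(\bx',t_{j-1})$ within $\fC$, and let $\fb_l(\bx,t)\le\epsilon$. Then
\begin{align}\label{eq:valid}
\cL\fb_l(\bx,\bu,\bw,t)\ge\chi
\end{align}
for all $\bw\in\cW$ and all $\bu\in\cU$ with $\|\bu-\bu^*\|_\infty\le\delta$.
\end{enumerate}
\end{definition}

No agent knows $\bu^*$ or the times $t_j$. Validity is preserved when $\delta$ or $\epsilon$ is decreased or $J$ is increased, so conservative values may be used. It follows from strict pointwise feasibility of the centralized robust barrier conditions.

\begin{lemma}\label{lem:valid}
On each piece, let $\fC$ be compact. Assume that at each $(\bx,t)$ with $\fb(\bx,t)=0$ there is $\bu\in\cU$ such that $\cL\fb_l(\bx,\bu,\bw,t)>0$ for all $\bw\in\cW$ and all $l$ with $\fb_l(\bx,t)=0$. Then the family is $(\delta,\epsilon,J)$-valid for some $\delta$, $\epsilon$, and $J$.

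\begin{proof}
Condition 1 follows from compactness. Fix a piece and $z=(\bx,t)\in\fC$. Let $\bu_z$ be the assumed input, or any input if $\fb(z)>0$. By continuity and compactness of $\cW$, there is $\varrho_z\in(0,1)$ such that the following holds within distance $2\varrho_z$ of $z$. The functions that vanish at $z$ satisfy $\cL\fb_l\ge\varrho_z$ for all $\bw$ and all $\|\bu-\bu_z\|_\infty\le\varrho_z$, and the other functions exceed $\varrho_z$.

Cover $\fC$ by finitely many open balls with centers $z$ and radii $\varrho_z$. Let $\varrho$ be the smallest radius over all pieces, and set $\delta:=\epsilon:=\chi:=\varrho$, increasing $V$ if necessary. Choose the $t_j$ so close that $(\bx(t),t)$ moves by at most $\varrho$ on each $[t_{j-1},t_j]$ while in $\fC$. Condition 2 then holds with $\bu^*:=\bu_z$ for a ball that contains $(\bx',t_{j-1})$.
\end{proof}
\end{lemma}

Agent $i$ receives only a measurable signal $y_i$ with
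\begin{align}\label{eq:meas}
\Big|y_i(t)-\min_{l\in L_i}\fb_l(\bx(t),t)\Big|\le e,
\end{align}
where $y_i:=+\infty$ if all these functions are dropped. The errors are otherwise arbitrary and may differ between agents. They account for noise, quantization, and small delays.

\begin{problem}\label{prob}
Given $\delta$, $\epsilon$, $J$, and $\cV_1,\dots,\cV_p$, find laws $\bu_i=\varphi_i(y_i)$ that ensure $\fb(\bx(t),t)\ge0$ on $[0,T]$. They must do so for every system \eqref{eq:sys} with a $(\delta,\epsilon,J)$-valid family, every initial state with $\fb(\bx(0),0)\ge\epsilon$, every disturbance, and all signals satisfying \eqref{eq:meas}. Determine how large $e$ can be.
\end{problem}

\section{Control Approach}
\label{sec:control}

Sec.~\ref{sec:law} solves Problem~\ref{prob}, and Sec.~\ref{sec:lower} shows that the admissible error has the optimal order. Sec.~\ref{sec:bit} reduces the measurement to one bit. Sec.~\ref{sec:actuated} returns to the setting of \cite{ld}.

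\subsection{A Memoryless Decentralized Control Law}
\label{sec:law}

The agents try different inputs as their margins decrease. The difficulty is that an agent cannot tell whose input is at fault, so it may abandon a correct input because a neighbor is wrong. We therefore let ancestors in an elimination forest hold each input while their descendants try all combinations. Separate branches search in parallel.

Fix an elimination forest with $\max_id_i=D$, and set
\begin{align*}
N:=\lceil1/\delta\rceil,\qquad P:=N^D,\qquad\Delta:=\frac{\epsilon}{JP}.
\end{align*}
For an integer $k$, write $k\bmod P$ with $D$ digits $[k]_1,\dots,[k]_D$ in base $N$, the most significant first. Let $\bv_i(k)\in\cU_i$ have the components
\begin{align*}
\frac{2[k]_\ell+1}{N}-1,\qquad\ell=d_i-m_i+1,\dots,d_i.
\end{align*}
Define $\kappa_i:\mathbb R\to\cU_i$ to equal $\bv_i(k)$ on $[k+\frac14,k+\frac34]$ and to be affine between these intervals. This function is Lipschitz continuous and periodic.

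\begin{lemma}\label{lem:windows}
For each $\bu^*\in\cU$ and $j\in\{1,\dots,J\}$, there are closed intervals $W_i\subseteq[(j-1)P+\frac14,\,jP-\frac14]$ and numbers $\zeta_1,\dots,\zeta_p$ such that
\begin{align}
\|\kappa_i(\zeta)-\bu_i^*\|_\infty&\le\delta&&\text{for all }\zeta\in W_i,\label{eq:w1}\\
[\zeta_l-\tfrac14,\zeta_l+\tfrac14]&\subseteq W_i&&\text{for all }i\in\cV_l.\label{eq:w2}
\end{align}

\begin{proof}
Each number in $[-1,1]$ is within $1/N\le\delta$ of $(2a+1)/N-1$ for some digit $a$. Approximating $\bu_i^*$ in this way gives a string of $m_i$ digits. Concatenate these strings along the path from the root to $i$. Let $K_i$ be the set of integers in $[(j-1)P,jP)$ whose first $d_i$ digits form the resulting string.

The set $K_i$ is a nonempty block of consecutive integers on which $\bv_i$ is constant. Hence \eqref{eq:w1} holds for $W_i:=[\min K_i+\frac14,\max K_i+\frac34]$. Moreover, $K_{i'}\subseteq K_i$ if $i'$ is a descendant of $i$. The agents in $\cV_l$ are pairwise neighbors, so they lie on one path from a root. If $i'$ is the deepest of them, then $\zeta_l:=\min K_{i'}+\frac12$ satisfies \eqref{eq:w2}.
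\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
Let the family be $(\delta,\epsilon,J)$-valid and $\fb(\bx(0),0)\ge\epsilon$. Let each agent apply
\begin{align}\label{eq:law}
\bu_i=\kappa_i\Big(\frac{\epsilon-y_i}{\Delta}\Big)\qquad\text{whenever }y_i\le\epsilon,
\end{align}
and any input in $\cU_i$ otherwise. If \eqref{eq:meas} holds with
\begin{align}\label{eq:tol}
e<\frac{\Delta}{4}=\frac{\epsilon}{4J\lceil1/\delta\rceil^{D}},
\end{align}
then every closed-loop trajectory satisfies $\fb(\bx(t),t)>\Delta/4$ for all $t$. In particular, $\rho^\phi(\bx,0)\ge r$ if the family encodes $\phi$ with robustness $r$.

\begin{proof}
Set $z_l(t):=(\epsilon-\fb_l(\bx(t),t))/\Delta$ and $\eta:=\frac14-e/\Delta>0$. The argument of $\kappa_i$ in \eqref{eq:law} differs from $\max_{l\in L_i}z_l$ by at most $\frac14-\eta$.

Assume that $z_l(t_{j-1})\le(j-1)P$ for all $l$, which is true for $j=1$. Take $\bu^*$ from Definition~\ref{def:valid} for $\bx'=\bx(t_{j-1})$, and take $W_i$ and $\zeta_l$ from Lemma~\ref{lem:windows}. Then $z_l(t_{j-1})<\zeta_l$. We claim that
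\begin{align}\label{eq:claim}
z_l(t)<\zeta_l+\eta\quad\text{for all }l\text{ and }t\in[t_{j-1},t_j].
\end{align}
Otherwise, let $t''$ be the first time at which equality holds for some $l$. Let $t'<t''$ be the last earlier time with $z_l(t')=\zeta_l$. Up to $t''$ we have $z_{l'}\le\zeta_{l'}+\eta<JP$ for all $l'$, so the trajectory is in $\fC$. For $t\in[t',t'']$ and $i\in\cV_l$,
\begin{align*}
\zeta_l\le\max_{l'\in L_i}z_{l'}(t)\le\max_{l'\in L_i}\zeta_{l'}+\eta .
\end{align*}
Consequently,
\begin{align*}
\zeta_l-\tfrac14\le\frac{\epsilon-y_i(t)}{\Delta}\le\max_{l'\in L_i}\zeta_{l'}+\tfrac14 .
\end{align*}
Both bounds lie in the interval $W_i\subset(0,\infty)$ by \eqref{eq:w2}. Thus $y_i(t)<\epsilon$, and \eqref{eq:w1} gives $\|\bu_i(t)-\bu_i^*\|_\infty\le\delta$ for all $i\in\cV_l$.

The other inputs do not enter $\cL\fb_l$, and $\fb_l\le\epsilon$ on $[t',t'']$. By \eqref{eq:valid}, $\fb_l$ increases on this interval. This contradicts $z_l(t'')>z_l(t')$ and proves \eqref{eq:claim}.

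Since $\zeta_l\le jP-\frac12$, we obtain $z_l<jP-\frac14$ on $[t_{j-1},t_j]$. A switch at $t_j$ can only lower $z_l$, so the induction continues. Finally, $z_l<JP-\frac14$ is equivalent to $\fb_l>\Delta/4$.
\end{proof}
\end{theorem}

\begin{remark}
The law \eqref{eq:law} can be blended continuously with a continuous nominal controller for $y_i>\epsilon$. For given measurable errors and disturbances, Carath\'eodory solutions then exist. They extend to $[0,T]$ because the $F_i$ are bounded on $\fC$. The proof also applies to any other elimination forest, with $D$ replaced by its depth. The only structural information that agent $i$ needs is $d_i$ and $D$.
\end{remark}

\subsection{Optimality of the Resolution}
\label{sec:lower}

We show that every solution of Problem~\ref{prob} has to provide overlapping intervals as in Lemma~\ref{lem:windows}. The next lemma bounds how many inputs $\bu^*$ a short schedule can serve in this way.

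Let $Q\ge2M^2$ be an integer, and fix maps $\lambda_i:\mathbb Z\to\{1,\dots,Q\}^{m_i}$. Draw labels $\theta_i\in\{1,\dots,Q\}^{m_i}$ uniformly and independently. For $S\subseteq\cV$ and a finite nonempty integer interval $I$, let $E(S,I)$ be the event that there are nonempty integer intervals $I_i\subseteq I$, $i\in S$, such that
\begin{itemize}
\item $\lambda_i\equiv\theta_i$ on $I_i$, and
\item $I_i\cap I_{i'}\ne\emptyset$ whenever $i,i'\in S$ are neighbors.
\end{itemize}

\begin{lemma}\label{lem:count}
With $\pi:=2M^2/Q\le1$, it holds that $\Pr(E(S,I))\le|I|\,\pi^{\td(S)}$.

\begin{proof}
We use induction on $|S|$, the case $S=\emptyset$ being trivial. If $S$ is disconnected, apply the hypothesis to a component of largest treedepth.

Let $S$ be connected and let $E(S,I)$ occur. Enlarge each $I_i$ to a maximal subinterval of $I$ on which $\lambda_i$ is constant, called a \emph{run} of $i$. Let $R=I_i$ be a longest of these intervals. Every other one is joined to $R$ by a chain of at most $M-1$ intersecting intervals of length at most $|R|$. They therefore all lie in the interval $\hat R$ obtained by extending $R$ by $(M-1)|R|$ on both sides, and $|\hat R|\le2M|R|$.

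Hence, for some $i\in S$ and some run $R$ of $i$, the label $\theta_i$ equals the value of $\lambda_i$ on $R$ and $E(S\setminus\{i\},\hat R)$ occurs. These two events are independent. The induction hypothesis and \eqref{eq:td} give
\begin{align*}
\Pr(E(S,I))\le\sum_{i\in S}\sum_{R}Q^{-m_i}\,2M|R|\,\pi^{\td(S)-m_i}.
\end{align*}
The runs of $i$ partition $I$, and $(Q\pi)^{-m_i}\le1/(2M^2)$. The sum is thus at most $|I|\,\pi^{\td(S)}$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:lower}
Fix any sets $\cV_1,\dots,\cV_p$, input dimensions $m_i$, and $T$, $\delta$, $\epsilon$, $J$. If maps $\varphi_i:\mathbb R\to\cU_i$ solve Problem~\ref{prob} with $0<e\le\epsilon$, then
\begin{align}\label{eq:lower}
e\le3\epsilon\,(8M^2\delta)^{D}.
\end{align}
No regularity of the $\varphi_i$ is assumed.

\begin{proof}
We may assume that $8M^2\delta<1$. Set $Q:=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)>2M^2$ and $H:=\lfloor\epsilon/e\rfloor+2\le3\epsilon/e$. Partition $[-1,1]$ into $Q$ intervals of equal length, and thereby $\cU_i$ into cells labeled by $\{1,\dots,Q\}^{m_i}$. Let $\lambda_i(k)$ be the label of the cell that contains $\varphi_i(\epsilon-ke)$.

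\textbf{Step 1) The systems.} Fix labels $\theta_i$, and let $\bu_i^*$ be the center of cell $\theta_i$. An input outside this cell has distance at least $1/Q\ge2\delta$ from $\bu_i^*$ in the maximum norm. Give agent $i$ one scalar state $x_{il}$ for each $l\in L_i$, with
\begin{align}\label{eq:hard}
\dot x_{il}=\frac{e}{MT}+\delta\|\bw_{il}\|_1+\bw_{il}^T(\bu_i-\bu_i^*)
\end{align}
and $\|\bw_{il}\|_1\le epH/(T\delta)$. Let $\fb_l:=\sum_{i\in\cV_l}x_{il}$, with initial value $\epsilon$. These functions are the predicates of the task $\bigwedge_lG_{[0,T]}(\fb_l\ge0)$.

If $\|\bu_i-\bu_i^*\|_\infty\le\delta$, then $\dot x_{il}\ge e/(MT)$, so the family is $(\delta,\epsilon,J)$-valid. If $\bu_i$ lies outside cell $\theta_i$, choose a coordinate in which it differs from $\bu_i^*$ by at least $2\delta$. An admissible $\bw_{il}$ along this coordinate makes the last two terms of \eqref{eq:hard} sum to $-epH/T$.

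\textbf{Step 2) The adversary.} Keep an integer counter $k_l$ for each function, initially zero, and let $k^i:=\max_{l\in L_i}k_l$. Call agent $i$ \emph{wrong} if $\lambda_i(k^i)\ne\theta_i$. Call $l$ \emph{movable} if $\cV_l$ contains a wrong agent.

A \emph{move} lasts $T/(pH)$ time units, during which $y_i:=\epsilon-k^ie$ is held constant. Select all movable $l$ whose counter is smallest among the movable ones. For each of them, apply the disturbance from Step 1 to one wrong agent in $\cV_l$. Set all other disturbances to zero. At the end of the move, increase the selected counters by one. Repeat until no agent is wrong or some counter equals $H$. This takes at most $pH$ moves, so it ends by time $T$.

The disturbance lowers each selected $\fb_l$ by $e$ per move. The constant terms in \eqref{eq:hard} raise $\fb_l$ by at most $e$ over the whole horizon. During a move we therefore have $|\fb_l-(\epsilon-k_le)|\le e$, so \eqref{eq:meas} holds and we have constructed a closed-loop trajectory. If $k_l$ reaches $H$, then $\fb_l\le\epsilon-He+e<0$, which is excluded. The process thus ends with no wrong agent and all counters below $H$.

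\textbf{Step 3) Overlapping intervals.} At the end, let $I_i=\{\alpha_i,\dots,k^i\}$ be the longest interval of nonnegative integers ending at $k^i$ on which $\lambda_i\equiv\theta_i$. We claim that $k_l\in I_i$ for all $l\in L_i$. Since $k_l\le k^i$, only $k_l\ge\alpha_i$ needs proof, and we may assume that $\alpha_i>0$.

Consider the move in which $k^i$ rose from $\alpha_i-1$ to $\alpha_i$. The smallest movable counter was then $\alpha_i-1$. Agent $i$ was wrong, so every $l\in L_i$ was movable and had $k_l\ge\alpha_i-1$. It also had $k_l\le k^i=\alpha_i-1$. Hence every $l\in L_i$ was selected, which proves the claim.

The intervals of all agents in $\cV_l$ thus contain $k_l$. It follows that $E(\cV,\{0,\dots,H-1\})$ occurs for every choice of labels. Lemma~\ref{lem:count} yields $1\le H(2M^2/Q)^D\le(3\epsilon/e)(8M^2\delta)^D$.
\end{proof}
\end{theorem}

For a fixed task graph and fixed $J$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the largest admissible error is $\Theta(\epsilon\delta^D)$ as $\delta\to0$. Equivalently, the optimal resolution is $\log_2(\epsilon/e)=D\log_2(1/\delta)+O(1)$ bits. The bound \eqref{eq:lower} is informative for $\delta<1/(8M^2)$. It is a worst case over the systems of Problem~\ref{prob}; the systems \eqref{eq:hard} are affine in the input, with gains that depend on the disturbance.

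\begin{remark}
Giving every agent the global margin $\fb$ in place of its own is worse. Repeat Steps 1 and 2 with $k^i:=\max_lk_l$ for all $i$ and $\delta\le\frac12$. The process can then only end safely if all agents have the correct label at one common counter value. With $m:=\sum_im_i$, this requires $H\ge Q^m$, and hence $e\le3\epsilon(4\delta)^m$. Local sensing thus lowers the exponent from $m$ to $D$.
\end{remark}

\subsection{One Bit per Agent}
\label{sec:bit}

Theorem~\ref{thm:lower} concerns laws without memory. We now give each agent a timer and take away the value of its margin. Let $\fa_l(t):=1$ if $\fb_l(\bx(t),t)<\epsilon$ and $\fa_l(t):=0$ if $\fb_l(\bx(t),t)>\epsilon$. Agent $i$ only sees the disjunction of the alarms $\fa_l$, $l\in L_i$. It does not learn which function raised the alarm, or by how much. Its timer $\sigma_i$ runs at unit rate while this bit is on and stands still otherwise. At all times, the agent applies
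\begin{align}\label{eq:bitlaw}
\bu_i=\kappa_i\big(\log_\Lambda(\sigma_i/\tau)\big),\qquad\sigma_i(0)=\tau .
\end{align}

An alarm may chatter when $\fb_l=\epsilon$. There we admit any measurable duty cycle $\fa_l\in[0,1]$, and we admit all timer rates with
\begin{align}\label{eq:timer}
\max_{l\in L_i}\fa_l\le\dot\sigma_i\le\min\Big(1,\sum_{l\in L_i}\fa_l\Big).
\end{align}
This includes all Filippov solutions. The resulting inclusion is locally bounded, measurable in time, and upper semicontinuous in the state, with nonempty compact convex values. It therefore has local solutions \cite[Ch.~2.7]{filippov}.

\begin{theorem}\label{thm:bit}
Let the family be $(\delta,\epsilon,J)$-valid with constants $\chi$ and $V$, and let $\fb(\bx(0),0)\ge\epsilon$. With $\nu:=\max_i\sum_{l\in L_i}|\cV_l|$, choose
\begin{align*}
\Lambda\ge(5\nu V/\chi)^2,\qquad0<\tau\le\epsilon\Lambda^{-JP}/V .
\end{align*}
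Then every solution of \eqref{eq:sys}, \eqref{eq:bitlaw}, and \eqref{eq:timer} extends to $[0,T]$ and satisfies $\fb(\bx(t),t)>0$. In particular, $\rho^\phi(\bx,0)\ge r$ if the family encodes $\phi$ with robustness $r$.

\begin{proof}
Let $\xi_l:=\max(\epsilon-\fb_l,0)$ along the solution. It starts at zero and never jumps upward. While the solution is in $\fC$, we have $\dot\xi_l\le V\fa_l$ almost everywhere, because $\dot\xi_l=0$ almost everywhere on $\{\xi_l=0\}$. By \eqref{eq:timer},
\begin{align}\label{eq:deficit}
\xi_l(t)<V\sigma_i(t)\qquad\text{for all }i\in\cV_l.
\end{align}
Hence $\fb$ cannot reach zero while all timers are at most $\tau\Lambda^{JP}$. It suffices to prove by induction that $\sigma_i\le\tau\Lambda^{jP}$ up to time $t_j$. Solutions then stay in $\fC$, where the $F_i$ are bounded, and so they extend to $[0,T]$.

Assume that $\sigma_i(t_{j-1})\le\tau\Lambda^{(j-1)P}$ for all $i$. Take $\bu^*$, $W_i$, and $\zeta_l$ as in the proof of Theorem~\ref{thm:upper}. Let $[\alpha_i,\omega_i]$ be the image of $W_i$ under $\zeta\mapsto\tau\Lambda^\zeta$, and let $\beta_l:=\tau\Lambda^{\zeta_l-1/4}$. By \eqref{eq:w2},
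\begin{align}\label{eq:order}
\sigma_i(t_{j-1})\le\alpha_i\le\beta_l\le\omega_i/\sqrt\Lambda\quad\text{for all }i\in\cV_l.
\end{align}
Suppose that some timer reaches its value $\omega_i$ in $[t_{j-1},t_j]$, and let $t'$ be the first such time. Fix $l$, and split $[t_{j-1},t']$ into the set $B$ on which $\sigma_i<\alpha_i$ for some $i\in\cV_l$ and its complement $B^c$. Since $\fa_l\le\dot\sigma_i$ for all $i\in\cV_l$,
\begin{align}\label{eq:bad}
\int_B\fa_l\,dt\le\sum_{i\in\cV_l}\int_{\{\sigma_i<\alpha_i\}}\dot\sigma_i\,dt\le|\cV_l|\beta_l .
\end{align}

On $B^c$, all agents in $\cV_l$ have $\sigma_i\in[\alpha_i,\omega_i]$. By \eqref{eq:w1} and \eqref{eq:valid}, $\dot\fb_l\ge\chi$ almost everywhere on $B^c\cap\{\fb_l\le\epsilon\}$. On the other hand, $\dot\fb_l=0$ almost everywhere on $\{\fb_l=\epsilon\}$, so this level set meets $B^c$ in a null set. Thus $\dot\xi_l\le-\chi\fa_l$ almost everywhere on $B^c$. Integrating $\dot\xi_l$ and using $\xi_l(t')\ge0$ and \eqref{eq:deficit}--\eqref{eq:bad} gives
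\begin{align*}
\chi\int_{B^c}\fa_l\,dt\le\xi_l(t_{j-1})+V\int_B\fa_l\,dt\le V(1+|\cV_l|)\beta_l .
\end{align*}
Since $V\ge\chi$, it follows that $\int_{t_{j-1}}^{t'}\fa_l\,dt\le3|\cV_l|(V/\chi)\beta_l$. Summing over $l\in L_i$ and using \eqref{eq:timer} and \eqref{eq:order}, we find for every $i$ that
\begin{align*}
\sigma_i(t')\le\Big(1+\frac{3\nu V}{\chi}\Big)\frac{\omega_i}{\sqrt\Lambda}\le\frac45\,\omega_i .
\end{align*}
This contradicts the choice of $t'$. Hence $\sigma_i<\omega_i<\tau\Lambda^{jP}$ on $[t_{j-1},t_j]$.
\end{proof}
\end{theorem}

The timers are never compared or synchronized, and in general they show different values. Theorem~\ref{thm:bit} is a statement about the information that suffices. It assumes exact alarms, and its constant $\tau$ is doubly exponentially small in $D$. We do not claim that this $\tau$ is optimal.

\subsection{Fully Actuated Agents}
\label{sec:actuated}

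Consider now the dynamics of \cite{ld}, which have no input bound:
\begin{align}\label{eq:affine}
\dot\bx_i=f_i(\bx_i,t)+g_i(\bx_i,t)\bu_i+c_i(\bx,t).
\end{align}

\begin{corollary}\label{cor}
Let $\fC$ be compact and $\fb(\bx(0),0)>0$. Let each $g_i$ be continuous with full row rank, and let $f_i+c_i$ be bounded on $\fC$. Assume that one of the following holds on each piece.
\begin{itemize}
\item[(a)] The sets $\cV_l$ are disjoint, and $\partial\fb_l/\partial t>0$ at all points of $\fC$ where $\fb_l=0$ and $\partial\fb_l/\partial\bx=\boldsymbol0$.
\item[(b)] Each $\fb_l$ is concave in $\bx$, and for each $t$ there is $\hat\bx$ with $\fb(\hat\bx,t)>0$.
\end{itemize}
Then there are $\bar u$, $\delta$, $\epsilon$, and $J$ for which Theorems~\ref{thm:upper} and~\ref{thm:bit} apply to \eqref{eq:affine}, with the inputs multiplied by $\bar u$.

\begin{proof}
Up to the first exit from $\fC$, we may treat $f_i+c_i$ as a disturbance in a fixed ball. Let $\fb(\bx,t)=0$, and let $A$ be the set of indices $l$ with $\fb_l(\bx,t)=0$.

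In case (a), set $\bv:=\sum_{l\in A}(\partial\fb_l/\partial\bx)^T$. Disjointness gives $(\partial\fb_l/\partial\bx)\bv=\|\partial\fb_l/\partial\bx\|^2$ for $l\in A$. In case (b), set $\bv:=\hat\bx-\bx$. Concavity gives $(\partial\fb_l/\partial\bx)\bv\ge\fb_l(\hat\bx,t)>0$ for $l\in A$. By the rank condition, we can solve $g_i\bu_i=s\bv_i$ for any $s>0$. For large $s$, all $l\in A$ satisfy $\cL\fb_l>0$ for all disturbances. If a gradient vanishes in case (a), this follows from $\partial\fb_l/\partial t>0$.

The same input works at nearby points with $\fb=0$, because the inequalities are strict and no further function vanishes there. By compactness, finitely many inputs suffice; let $\bar u$ bound their components. Apply Lemma~\ref{lem:valid} to the rescaled system, and decrease $\epsilon$ until $\epsilon\le\fb(\bx(0),0)$.
\end{proof}
\end{corollary}

Case (a) is the setting of \cite[Thm.~2]{ld}, with one function per group. Its condition is \cite[Assumption~3]{ld} restricted to the zero level set. Compared with that theorem, we additionally require continuity of $g_i$ in time, bounded drifts, a strictly positive initial margin, and that the conditions on the barrier functions hold up to the ends of the pieces. In return, the agents use neither $f_i$ and $g_i$ nor any state or gradient. Case (b) covers concave predicates on overlapping groups with arbitrary, possibly cyclic, dependencies. There, compactness can be obtained by adding the functions $R^2-\|\bx_i\|^2$ for large $R$, which do not change the task graph.

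\section{Example}
\label{sec:example}

The following example is analytic. Consider $M=2^D-1\ge3$ storage units with $\dot x_i=\theta_iu_i+w_i$, $|w_i|\le\frac14$, and $x_i(0)=0$. The signs $\theta_i\in\{-1,1\}$ are unknown. Adjacent units must jointly cover a demand:
\begin{align*}
\phi:=\bigwedge_{l=1}^{M-1}G_{[10,20]}(x_l+x_{l+1}-1\ge0).
\end{align*}
The functions $\fb_l:=x_l+x_{l+1}+1-t/4$ encode $\phi$ with robustness $\frac12$. If $|u_i-\theta_i|\le\frac12$ for all $i$, then $\cL\fb_l\ge\frac14$. The family is therefore $(\frac12,1,1)$-valid, and $N=2$.

The task graph is a path. The balanced binary search tree on $\{1,\dots,M\}$ is an elimination forest, with $d_i=D-s$ if $i$ is an odd multiple of $2^s$. Away from the interpolation intervals, \eqref{eq:law} reads as follows. Unit $i$ applies $\frac12$ if the $d_i$-th binary digit of $1-y_i$ after the point is one, and $-\frac12$ otherwise.

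By Theorem~\ref{thm:upper}, $\rho^\phi(\bx,0)\ge\frac12$ for all signs and disturbances whenever $e<1/(4(M+1))$. For $M=63$, errors below $1/256$ are admissible. A schedule with $64$ levels thus serves all $2^{63}$ sign patterns.

\section{Conclusion}
\label{sec:conclusion}

Under robust joint feasibility of the barrier conditions, overlapping STL tasks can be enforced from one local margin per agent, without a model. For memoryless time-invariant laws, the treedepth of the task graph is the exact exponent of the worst-case sensor resolution. With a timer, one exact bit per agent suffices. It remains open how the lower bound behaves for fixed $\delta$ and growing $M$, and what the optimal trade-off between memory and resolution is.

\end{document}
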